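# Symmetry-Preserving Graph Coarsening at the Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximately equivariant graph networks share weights along the symmetries of a coarsened graph. The notion behind them is broader: it allows the symmetries of any graph that is close in cut distance. A small coarsening might miss these, since a group can have no nontrivial invariant partition and no nontrivial action on a small set. We prove that coarsening captures every such group, with the same size bound as when symmetry is ignored. Every weighted graph with a given group of automorphisms has a coarsening with error $\epsilon$ and $2^{O(1/\epsilon^2)}$ clusters, carrying an exact symmetry group within Hausdorff distance $\epsilon$ of the given one. Every vertex-transitive graph is within cut distance $\epsilon$ of a vertex-transitive weighted graph on $2^{O(1/\epsilon^2)}$ nodes. Both bounds match the Frieze–Kannan regularity lemma and are optimal up to the constant in the exponent. We also show that a single approximate automorphism is close to a symmetry of a coarsening, while two need not be close to symmetries of a common one. As applications, we reduce symmetry model selection for stable predictors to bounded coarsenings, and we characterize approximately equivariant mappings.

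## 1 Introduction

When the data are signals on one fixed graph, the automorphisms of that graph suggest how a network should share its weights. Large graphs seldom have exact automorphisms. Huang, Levie and Villar [1] therefore proposed to use the automorphisms of any graph that is close to the given one in cut distance. To obtain an architecture, they restrict the nearby graph to be a coarsening $G'$ with $M$ clusters, and impose equivariance under

$$\mathcal G_{G\to G'}=(\mathcal S_{c_1}\times\cdots\times\mathcal S_{c_M})\rtimes\overline{\mathcal A}_{G'}. \tag{1}$$

This group permutes nodes freely inside the clusters and permutes the clusters by automorphisms of $G'$. The restriction is motivated by the weak regularity lemma [2], which gives a coarsening with error $\epsilon$ and $M=2^{O(1/\epsilon^2)}$.

In this work, we ask whether the restriction loses any symmetry. The regularity lemma does not answer this, since the coarse graph it produces may be asymmetric even when $G$ is vertex-transitive. Nor can one require the partition to be invariant. The rotations of a cycle of prime length preserve only the two trivial partitions. The group itself has to be approximated along with the graph.

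There is also a quantitative obstacle. The group acts on a space of dimension $d\le\epsilon^{-2}$ spanned by the leading eigenvectors. Even modulo an abelian normal subgroup, its image can have order $(d+1)!$, so closing a set of cluster centers under the group exceeds the bound $2^{O(d)}$. We show that this bound can nevertheless be kept. The contributions are as follows.

1. We prove a weak regularity lemma that preserves an arbitrary group of automorphisms and uses $2^{O(1/\epsilon^2)}$ clusters. We also give a version that does not increase the number of orbits, a matching lower bound, and a strong version. (See Section 3.)
2. We show that coarsenings capture every group of approximate automorphisms and every single approximate automorphism, but not every pair. (See Section 4.)
3. We show that, for stable predictors, the risk gap of any group of approximate automorphisms is nearly attained on a coarsening of size independent of the graph. We also identify the approximately equivariant mappings of [1]. (See Section 4.1.)

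### 1.1 Related Work

**Regularity Lemmas and Symmetry.** The bound $2^{O(1/\epsilon^2)}$ without symmetry is due to Frieze and Kannan [2], and Conlon and Fox [3] proved it optimal. The closest earlier result is Szegedy's symmetry preserving regularity lemma [4, Theorem 3]. It clusters the leading eigenvectors and obtains a step function that is approximately invariant under each automorphism. No group acts on the steps, and at accuracy $\epsilon$ the clustering gives $(1/\epsilon)^{O(1/\epsilon^2)}$ of them. We start from the same spectral embedding, but construct an exact group action on the clusters and remove the logarithm from the exponent. Our distance between permutations comes from the similarity metric of Lovász and Szegedy [5], who also used it to study automorphism groups of graphons [6]. Compactness of the graphon space [5] gives the qualitative form of Theorem 2, with no bound on the size.

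**Finite Linear Groups and Lattices.** Turing [9] showed that tori are the only compact connected Lie groups approximable by finite groups, and Gelander [10] gave a version for homogeneous metric spaces. Collins [11] determined the bound in Jordan's theorem, and Breuillard and Pisier [12] studied the metric entropy of finite unitary groups. We use the reduction to primitive groups from the work of Green [13] and Sah, Sawhney and Zhao [14] on transitive sets. We also use the covering bound of Regev and Stephens-Davidowitz [15], which is of optimal order by the slicing theorem of Klartag and Lehec [16].

**Generalization with Approximate Symmetries.** Elesedy and Zaidi [7] computed the risk gap for a known group. It was extended to misspecified groups and coarsenings in [1], and Petrache and Trivedi [8] gave bounds for general approximate equivariance. These results evaluate a given group. Ours concern which groups are available on a bounded coarsening.

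## 2 Problem Setup: Symmetries of a Graph and of Its Coarsenings

**Notations.** The symbols $C$ and $O(\cdot)$ involve only absolute constants, which may change between occurrences. Throughout, $0<\epsilon\le1/2$. We equip $\mathbb C^N$ with the inner product $\langle u,v\rangle=\frac1N\sum_xu(x)\overline{v(x)}$. A permutation $g\in\mathcal S_N$ acts by $(gu)(x)=u(g^{-1}x)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Graphs.** The graph $G$ has a symmetric adjacency matrix $A\in[0,1]^{N\times N}$ and automorphism group $\mathcal A_G$. Put $T=A/N$, so that $\|T\|_F\le1$. The cut norm is

$$\|D\|_\square=N^{-2}\max_{S,S'\subseteq[N]}\Big|\sum_{x\in S,\,y\in S'}D(x,y)\Big|.$$

For real symmetric $D$ with entries in $[-1,1]$ we have

$$\|D\|_\square\le\|D/N\|\le2\|D\|_\square^{1/2}. \tag{2}$$

For the second inequality, take a real eigenvector $\phi$ of $D/N$ with eigenvalue $\lambda$ and $\|\phi\|_\infty=1$. Then $|\lambda|\le\mathbb E|\phi|$ and $|\lambda|\,\mathbb E|\phi|\le4\|D\|_\square$. The cut distance $\delta_\square$ between edge-node weighted graphs is the infimum of the cut norm of their difference over all couplings of their node distributions.

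**Coarsenings.** We treat the cluster assignment as part of a coarsening. The error defined below is an upper bound for the cut distance used in [1].

**Definition 1.** A *coarsening* $G'$ consists of a surjection $c:[N]\to[M]$ and symmetric edge weights $a_{mm'}\in[0,1]$. Node $m$ has weight $c_m/N$, where $c_m=|c^{-1}(m)|$. Put $A'(x,y)=a_{c(x)c(y)}$ and $T'=A'/N$. The *error* is $\|A-A'\|_\square$.

A permutation $h\in\mathcal S_N$ *lifts* a permutation $\alpha$ of $[M]$ if $c\circ h=\alpha\circ c$. A *coarsening group* is the group of all lifts of the elements of a subgroup of $\mathcal A_{G'}$. The largest one is the group $\mathcal G_{G\to G'}$ in (1).

**Distances between Permutations.** Let $\mathbf e_x=N\mathbb 1_{\{x\}}$, so that $\langle u,\mathbf e_x\rangle=u(x)$ and $T\mathbf e_x=A(\cdot,x)$. The $L^2$ form of the similarity metric [5] is $\rho(x,y)=\|T^2(\mathbf e_x-\mathbf e_y)\|$.

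**Definition 2.** The *defect* of $g\in\mathcal S_N$ is $\|gAg^{-1}-A\|_\square$. The *distance* between $g,h\in\mathcal S_N$ is

$$d_G(g,h)=\big(\mathbb E_x\,\rho(gx,hx)^2\big)^{1/2}=\|T^2(g-h)\|_F.$$

We have $d_G(g,h)=d_G(gh^{-1},1)$. Thus $g$ and $h$ are close when they differ by a local deformation, which sends a typical node to a similar node. Moreover $\|T(g-h)\|^2\le2d_G(g,h)$, so close permutations have nearly the same effect on every signal after one aggregation step.

## 3 Coarsening with Exact Symmetry

In this section, the given group consists of exact automorphisms of $G$. The proofs are in Appendix B.2.

**Theorem 1 (Symmetric Regularity Lemma).** *For every graph $G$, every $\mathcal G\le\mathcal A_G$ and every $\epsilon$, there are a coarsening with $M\le2^{C/\epsilon^2}$ clusters and a coarsening group $\mathcal K$ with the following properties.*

*(a) $\|A-A'\|_\square\le\|T-T'\|\le\epsilon$.*

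*(b) Every element of $\mathcal G$ is within $d_G$-distance $\epsilon$ of an element of $\mathcal K$, and conversely.*

*(c) There is a coupling $(g,h)$ of the uniform distributions on $\mathcal G$ and $\mathcal K$ such that*

$$\mathbb E\,d_G(g,h)^2\le\epsilon^2,\qquad \mathbb E\|T(g-h)u\|^2\le\epsilon^2\|u\|^2\quad\text{for every signal }u.$$

Part (a) alone is the Frieze–Kannan lemma. Part (b) says that each $g\in\mathcal G$ is an exact symmetry of the coarsening followed by a local deformation. Part (c) allows us to compare averages over the two groups.

**Example 3.1.** Let $N$ be a large prime and $A(x,y)=\frac12\big(1+\cos\frac{2\pi(x-y)}N\big)$. Let $\mathcal G=\mathbb Z/N$ act by rotations. Every action of $\mathcal G$ on fewer than $N$ points is trivial. However, cutting the cycle into $m$ equal arcs and one small leftover cluster gives a coarsening with an action of $\mathbb Z/m$, and this action approximates $\mathcal G$. So the coarse group cannot in general be a quotient of $\mathcal G$.

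If clusters may overlap fractionally, as they may in the cut distance, we can also control the number of orbits.

**Theorem 2 (Orbit-Preserving Regularity).** *If $\mathcal A_G$ has $k$ orbits, then $G$ is within cut distance $\epsilon$ of an edge-node weighted graph with at most $2^{C/\epsilon^2}$ nodes and at most $k$ orbits. In particular, every vertex-transitive graph is within cut distance $\epsilon$ of a vertex-transitive weighted graph on at most $2^{C/\epsilon^2}$ nodes.*

The size in Theorem 1 is optimal by [3]. The following example shows that both theorems are optimal already for Cayley graphs.

**Proposition 3 (Lower Bound).** *For odd $n$, join $x,y\in\{\pm1\}^n$ when $\sum_ix_iy_i<0$. This graph has cut distance at least $1/(48\sqrt n)$ from every weighted graph with at most $e^{n/4}$ nodes.*

The usual energy argument gives a version with the strength of Szemerédi's lemma.

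**Corollary 4 (Strong Regularity).** *Let $\omega:\mathbb N\to(0,1]$ be nonincreasing. If the bound on $M$ in Theorem 1 is replaced by one depending only on $\epsilon$ and $\omega$, we may also require $A=A'+E+R$ with $\|E/N\|_F\le\epsilon$ and $\|R\|_\square\le\omega(M)$.*

The proof of Theorem 1 takes place in the span of the eigenvectors with $|\lambda|\ge\epsilon$. First, we fill in the directions in which the group is already dense in a torus, and resample that torus coarsely. This gives a nearby finite group whose abelian subgroups have order $2^{O(1/\epsilon^2)}$. Second, we show that a subgroup of index $2^{O(1/\epsilon^2)}$ acts by permuting coordinates in a suitable frame. Rounding these coordinates commutes with that subgroup, and produces the clusters.

## 4 Coarsening with Approximate Symmetries

Any group of automorphisms of a graph within cut norm $\delta/2$ of $G$ consists of permutations of defect at most $\delta$. The next statement therefore covers the general notion of approximate symmetry proposed in [1]. The proofs for this section are in Appendix B.3.

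**Corollary 5 (Groups of Approximate Automorphisms).** *Suppose every element of $\mathcal G\le\mathcal S_N$ has defect at most $\delta$. Then there is a coarsening with at most $2^{C/\epsilon^2}$ clusters and error at most $\epsilon+\delta$. It has a coarsening group $\mathcal K$ that satisfies Theorem 1(b) and (c) with $\epsilon+8\sqrt\delta$ in place of $\epsilon$.*

A permutation of small defect need not belong to such a group, since the defect can accumulate along its powers. It is nevertheless close to a symmetry of a coarsening.

**Theorem 6 (Stability).** *If $g\in\mathcal S_N$ has defect at most $2^{-C/\epsilon^2}$, then there are a coarsening with at most $2^{C/\epsilon^2}$ clusters and error at most $\epsilon$, and an element $h\in\mathcal G_{G\to G'}$, such that $d_G(g,h)\le\|T(g-h)\|\le\epsilon$.*

The analogous statement for two permutations fails, because of Turing's obstruction [9].

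**Example 4.1.** Let $p_1,\dots,p_N$ become equidistributed on the unit sphere in $\mathbb R^3$, and let $A(x,y)=\frac12(1+p_x\cdot p_y)$. Fix noncommuting rotations $R_1,R_2$ with $\|R_i-I\|<1/2$. Optimal matchings give permutations $g_i$ with $\mathbb E_x|p_{g_ix}-R_ip_x|^2\to0$, so their defects tend to zero.

Suppose that coarsenings of any size, with error tending to zero, had symmetries $h_i$ with $d_G(g_i,h_i)\to0$. Exactly three eigenvalues of $T$ tend to $1/6$, and they are separated from the others. By (2), the same holds for $T'$. On the corresponding subspace for $T'$, the $h_i$ generate a finite group of orthogonal matrices and converge to the $R_i$. In a finite unitary group, elements at distance less than $1/2$ from $I$ commute [23, §36]. Hence $R_1R_2=R_2R_1$, a contradiction.

### 4.1 Generalization

We use the learning setting of [1]. The input $X\in\mathbb R^{N\times d}$ has an $\mathcal S_N$-invariant law $\mu$. The output is $Y=f^*(X)+\xi\in\mathbb R^{N\times k}$, with independent centered noise of finite variance. Write $\|f\|_\mu^2=\mathbb E\|f(X)\|_F^2$. The equivariant projection and the risk gap are

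$$\mathcal Q_{\mathcal G}f=\mathbb E_{g\in\mathcal G}\,g^{-1}fg,\qquad \Delta(f,f')=\mathbb E\|Y-f(X)\|_F^2-\mathbb E\|Y-f'(X)\|_F^2.$$

In analogy with [1, Appendix C.2], call $f$ *$L$-stable* if $\|f-\ell^{-1}f\ell\|_\mu\le L\,d_G(\ell,1)$ for all $\ell\in\mathcal S_N$. This does not require any global symmetry. For example, let $\Phi$ be any $1$-Lipschitz map with $\Phi(0)=0$. Then $X\mapsto T^2\Phi(T^2X)$ is $L$-stable with $L=2(\mathbb E\|X\|_F^2)^{1/2}$.

**Corollary 7 (Risk Gap via Bounded Coarsening).** *Let $\mathcal G$ and $\mathcal K$ be as in Corollary 5, and put $\eta=\epsilon+8\sqrt\delta$. For every $\mu$, every square-integrable $f^*$ and every square-integrable $L$-stable $f$,*

$$\|\mathcal Q_{\mathcal G}f-\mathcal Q_{\mathcal K}f\|_\mu\le L\eta,\qquad |\Delta(f,\mathcal Q_{\mathcal G}f)-\Delta(f,\mathcal Q_{\mathcal K}f)|\le2L\eta\,(\|f\|_\mu+\|f^*\|_\mu).$$

The group $\mathcal K$ does not depend on the data or the predictor. A $\mathcal K$-equivariant linear layer has at most $(M^2+M)dk$ parameters, whatever the value of $N$.

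Following [1], a map $f$ is *approximately equivariant with rate $\kappa$* if $\|f-\mathcal Q_{\mathcal G_{G\to G'}}f\|_\mu\le\kappa(\eta)$ for every coarsening of error at most $\eta$, where $\kappa(\eta)\to0$ as $\eta\to0$. This property can be stated without coarsenings.

**Corollary 8 (Approximately Equivariant Mappings).** *If $f$ has rate $\kappa$ and $g$ has defect at most $\delta$, with $\delta$ below an absolute constant, then*

$$\|f-g^{-1}fg\|_\mu\le6\,\kappa\big(C(\log(1/\delta))^{-1/6}\big).$$

*Conversely, suppose $\|f-g^{-1}fg\|_\mu\le\omega(\delta)$ whenever $g$ has defect at most $\delta$, where $\omega(\delta)\to0$ as $\delta\to0$. Then $f$ has rate $\kappa(\eta)=\omega(2\eta)$.*

## 5 Discussion

Coarsenings capture every group of approximate automorphisms up to local deformations, and preserving the group changes only the constant in the Frieze–Kannan exponent. Example 4.1 shows the limit of the approach: approximate automorphisms that sample a nonabelian connected Lie group cannot all be made exact at once.

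Like the cut distance, these results are informative for dense graphs. They are existence results, and we do not give an efficient algorithm. The optimal size bound uses the slicing theorem and, through [13], the classification of finite simple groups. Theorem 6 uses neither. We do not know whether the exponentially small defect in that theorem is necessary.

## A Approximation of Finite Unitary Groups

Besides basic representation theory, we use the following results.

**(F1)** A primitive permutation group of degree $n$ that does not contain $\mathrm{Alt}(n)$ has order at most $4^n$ [18].

**(F2)** A subdirect product of copies of a nonabelian simple group is a direct product of full diagonal subgroups, whose supports partition the factors [19].

**(F3)** Let $\Gamma\le U(m)$ be finite and primitive, with scalar subgroup $Z$. If $m$ is sufficiently large and $[\Gamma:Z]\ge e^m$, then $\Gamma$ has a normal subgroup isomorphic to $\mathrm{Alt}(n)$ with $n\ge m/(C\log^4m)$ [13, Proposition 4.2].

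**(F4)** A finite subgroup of $U(k)$ has a characteristic abelian subgroup of index $e^{O(k^2\log 2k)}$. This combines the Jordan–Schur bound [23, §36] with the Chermak–Delgado theorem [22, Chapter 1].

A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. The zero lattice has determinant $1$. Quotients by primitive sublattices are identified with orthogonal projections.

**(F5)** Primitive sublattices satisfy $\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2$. Every lattice has a filtration whose successive quotients are stable lattices multiplied by increasing scale factors [15, Section 2].

**(F6)** A stable lattice of rank $q$ has covering radius $O(\sqrt q)$. This is proved in [15, Section 6] assuming the slicing conjecture, which is established in [16].

### A.1 Monomial Groups

Call a vector *unimodular* if all its coordinates have modulus one.

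**Lemma 9.** *Let $\Gamma$ be a finite group of unitary monomial $D\times D$ matrices, with diagonal subgroup $B$. Some subgroup of index at most $C^D|B|$ fixes a unimodular vector.*

*Proof.* We locate the alternating sections that account for all but $C^D$ of the order of $\Gamma/B$, and realize them by permutations of blocks of coordinates. Step 3 is related to Babai's unaffected stabilizers lemma [20]. Step 4 is the commutator argument of Bochert (see [21]).

**Step 1: Levels.** On each orbit of coordinates, choose a maximal chain of invariant partitions. View it as a tree whose nodes are sets of coordinates. A *level* $\ell$ is one of these partitions other than the partition into singletons. It has $k$ nodes, each with $n\ge2$ children of size $m$. The stabilizer of a node is primitive on its children.

Within one tree, $knm$ is constant and $m$ at least doubles from each level to the one above. Hence

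$$\sum_\ell kn\le2D,\qquad\sum_\ell kn\log(2m+9)=O(D). \tag{3}$$

Let $K_\ell$ and $K_\ell^+$ be the kernels of the actions on the nodes of $\ell$ and on their children. Put $Q_\ell=K_\ell/K_\ell^+\le\mathcal S_n^k$.

Call $\ell$ *wide* if $n\ge2m+9$ and $K_\ell$ induces at least $\mathrm{Alt}(n)$ on the children of a node. In that case $Q_\ell\cap\mathrm{Alt}(n)^k$ has index at most $2^k$ in $Q_\ell$. By (F2) it is a product of diagonal copies of $\mathrm{Alt}(n)$. These are permuted transitively by $\Gamma$, so the product is a chief factor of $\Gamma$. Call a wide level *good* if each diagonal copy is supported on fewer than $n$ nodes.

Every level that is not good satisfies

$$|Q_\ell|\le(2m+9)^{kn}. \tag{4}$$

This is clear if $n<2m+9$. If $n\ge2m+9$ and the level is not wide, then $K_\ell$ induces a normal subgroup of a primitive group, and this subgroup does not contain $\mathrm{Alt}(n)$. It is therefore trivial or bounded by (F1). If the level is wide but not good, then $|Q_\ell|\le2^k(n!)^{k/n}\le(2n)^k$.

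**Step 2: Pieces.** A nonabelian chief factor occurs exactly once, up to $\Gamma$-isomorphism, in any chief series of $\Gamma$. So it occurs in $Q_\ell$ for at most one level of each tree. Call it *good* if every level at which it occurs is good. A *piece* is a simple direct factor $a\cong\mathrm{Alt}(n_a)$ of a good chief factor.

Intersect the groups $K_\ell^+$ successively, tree by tree and from the top down. This gives a normal series of $\Gamma/B$ whose factors embed equivariantly in the groups $Q_\ell$. By (3) and (4), the orders of the abelian chief factors of $\Gamma/B$ have product at most $C^D$. The same holds for the nonabelian chief factors that are not good, since each occurs at some level satisfying (4). Thus

$$|\Gamma/B|\le C^D\prod_a n_a!/2. \tag{5}$$

At each level where its chief factor occurs, a piece $a$ corresponds to one diagonal copy. Let $U_a$ be the set of all nodes supporting these copies. Distinct pieces have disjoint sets $U_a$, and $\Gamma$ permutes the pieces with $U_{\gamma a}=\gamma U_a$.

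Since $n_a>6$, we can number the children of every node in $U_a$ so that $a$ acts on them in the same natural way. Let the *block* $\Delta_i^a$ be the union of the $i$-th children, and put $\Delta^a=\bigcup_i\Delta_i^a$. We say that a matrix is *supported* on a set of coordinates if it fixes all other basis vectors.

**Step 3: Elements of small support.** Let $S\subseteq[n_a]$ with $|S|\ge n_a/2$. We claim that every even permutation of the blocks indexed by $S$ is induced by an element of $\Gamma$ supported on their union.

Let $\Phi$ be the chief factor containing $a$. From each tree, take the group $K_\ell$ if $\Phi$ occurs at a level $\ell$ of that tree. Otherwise take the kernel of the action on its leaves. Each of these normal subgroups has $\Phi$ as a chief factor below it, and so induces all inner automorphisms of $\Phi$. Since $\Phi$ is perfect, so does their iterated commutator, and hence their intersection $X$.

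Choose $Y\le X$ minimal subject to having image $\mathrm{Alt}(S)\le a$ in $\mathrm{Aut}(\Phi)$. By minimality, every proper normal subgroup of $Y$ has trivial image. So $Y$ is perfect, and its nontrivial quotients have order at least $|S|!/2$.

At a level where $\Phi$ occurs, the image of $Y$ in $Q_\ell$ lies in $\mathrm{Alt}(n)^k$ because $Y$ is perfect. It therefore equals $\mathrm{Alt}(S)\le a$. So $Y$ permutes the blocks as required and stabilizes every other child. Such a child has size $m$ with $m!<|S|!/2$, so $Y$ acts diagonally on its coordinates. It also acts diagonally on the trees where $\Phi$ does not occur. A diagonal action of a perfect group is trivial, which proves the claim.

**Step 4: Three-cycles.** Given distinct $i,j,l\in[n_a]$, choose sets $S\ni j$ and $S'\ni l$ of size at least $n_a/2$ with $S\cap S'=\{i\}$. Step 3 gives elements $y$ and $y'$, supported on the corresponding blocks, that send block $i$ to blocks $j$ and $l$ respectively.

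Let $s$ be the monomial involution that equals $y$ on block $i$, equals $y^{-1}$ on block $j$, and is the identity elsewhere. Then $s^{-1}y$ and $y'$ have disjoint supports and commute. Hence

$$yy'y^{-1}y'^{-1}=s\cdot(y'sy'^{-1}).$$

The two factors on the right are involutions exchanging blocks $i,j$ and blocks $j,l$. Thus $\Gamma$ contains an element of order three that cycles the three blocks and is supported on them.

**Step 5: Nesting.** Suppose $a\ne b$ and $\Delta^a\cap\Delta^b\ne\emptyset$. We claim that one of these sets lies in a single block of the other piece.

After exchanging $a$ and $b$ if necessary, some $u\in U_b$ lies in a child of a node of $U_a$, say $u\subseteq\Delta_i^a$. Then $n_b\le|u|<n_a/2$. By the same inequality with the roles reversed, no node of $U_b$ contains a node of $U_a$. So each node of $U_b$ lies in one block of $a$ or is disjoint from $\Delta^a$.

Suppose some $u'\in U_b$ is not contained in $\Delta_i^a$. Fewer than $n_b$ nodes of $U_b$ belong to the tree of $u$. We can therefore choose a block $\Delta_j^a$ that contains none of these nodes and does not contain $u'$. By Step 4, some $t\in\Gamma$ sends $\Delta_i^a$ to $\Delta_j^a$ and fixes $u'$. Since $t$ fixes $u'$, it fixes the piece $b$. Then $tu\in U_b$ lies in $\Delta_j^a$, a contradiction.

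**Step 6: The subgroup.** Let $\Delta$ be a block or the set of all coordinates. By induction on $|\Delta|$, we construct $H_\Delta\le\Gamma$ that is supported on $\Delta$, fixes a unimodular vector in $\mathbb C^\Delta$, and satisfies

$$|H_\Delta|\ge\prod_{a:\ \Delta^a\subseteq\Delta}(n_a-1)!/2.$$

The maximal sets $\Delta^a\subseteq\Delta$ are disjoint by Step 5. We treat them separately and take a direct product.

For such a piece $a$, let $n'$ be the largest odd integer at most $n_a$. Take the elements from Step 4 for the triples $(1,2,3),(3,4,5),\dots,(n'-2,n'-1,n')$. Use them successively to identify the coordinate spaces of the first $n'$ blocks. Each has order three and introduces two new blocks. So under these identifications they act as plain permutations of the blocks, and they generate $\mathrm{Alt}(n')$.

Together with $H_{\Delta_1^a}$ they generate $H_{\Delta_1^a}\wr\mathrm{Alt}(n')$. This group fixes $n'$ copies of the vector fixed by $H_{\Delta_1^a}$. If one block remains, multiply by its group. The blocks of $a$ are conjugate under $\Gamma$, so they contain pieces of the same degrees. This gives the required order.

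Finally, $\prod_an_a\le2^{\sum_an_a}\le4^D$ by (3). The lemma follows from (5). ∎

### A.2 Permutation Frames

Let $\Gamma\le U(V)$ be finite, with $d=\dim V$. A *primitive decomposition* is an orthogonal decomposition $V=V_1\oplus\dots\oplus V_r$, permuted by $\Gamma$, in which the stabilizer of each $V_i$ acts primitively on $V_i$.

Any orthogonal decomposition into invariant subspaces has a primitive refinement: take an orthogonal refinement permuted by $\Gamma$ with as many summands as possible. Here we use that a system of imprimitivity of an irreducible unitary representation is orthogonal, by uniqueness of the invariant inner product up to scale. Let $\mathbb T$ be the group of unitaries that act by a scalar on each $V_i$.

**Proposition 10.** *Given a primitive decomposition, some subgroup $H\le\Gamma$ of index at most $C^d|\Gamma\cap\mathbb T|$ permutes a Parseval frame of at most $2d$ vectors, each lying in some $V_i$. Consequently, every abelian subgroup of $\Gamma$ has order at most $C^d|\Gamma\cap\mathbb T|$.*

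*Proof.* Let $\Gamma_i$ be the group induced on $V_i$ by its stabilizer. Let $Z_i$ be its scalar subgroup and $m=\dim V_i$. We first find a subgroup $H_i\ge Z_i$ of index at most $C^m$ in $\Gamma_i$, and a Parseval frame of $V_i$, with the following properties:

- The frame has at most $2m$ vectors, of equal norm and on distinct lines.
- The group $H_i$ permutes these lines, and only its scalars fix all of them.

If $[\Gamma_i:Z_i]\le C^m$, take $H_i=Z_i$ and an orthonormal basis. This covers bounded $m$ by (F4), since abelian normal subgroups of primitive linear groups are scalar.

Otherwise (F3) gives a normal subgroup $\mathrm{Alt}(n)$. By primitivity, $V_i$ is isotypic for this subgroup. For large $n$, every nontrivial irreducible representation of $\mathrm{Alt}(n)$ other than the standard one has dimension at least $n(n-3)/2>m$. Hence $V_i=\mathbb C^{n-1}\otimes\mathbb C^k$ with $k=O(\log^4m)$.

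The centralizer $E$ of $\mathrm{Alt}(n)$ in $\Gamma_i$ acts on $\mathbb C^k$, and $[\Gamma_i:\mathrm{Alt}(n)E]\le2$. The subgroup of $E$ given by (F4) is normal in $\Gamma_i$, and hence scalar. So $H_i=Z_i\mathrm{Alt}(n)$ has index at most $C^m$. For the frame, take the $n$ vertices of a regular simplex, suitably scaled, tensored with an orthonormal basis of $\mathbb C^k$.

Make these choices on one summand in each orbit, and transport them to the others. The union is a Parseval frame $f_1,\dots,f_D$ with $D\le2d$. Its set of lines has at most $\prod_i[\Gamma_i:H_i]\le C^d$ images under $\Gamma$. So the stabilizer $\Gamma^*$ of this set has index at most $C^d$.

The relations $\gamma f_j=\zeta f_{j'}$ define a faithful unitary monomial representation of $\Gamma^*$ on $\mathbb C^D$. Its diagonal subgroup $B$ stabilizes each $V_i$, and the image of $B$ in $\Gamma_i/Z_i$ meets $H_i/Z_i$ trivially. Thus $|B|\le C^d|\Gamma\cap\mathbb T|$. Lemma 9 gives a subgroup $H$ of the required index that fixes a unimodular vector $v$. It permutes the frame $(v_jf_j)_j$.

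For the last assertion, $H$ acts faithfully on $D$ points. An abelian permutation group has order at most the product of its orbit sizes, which is at most $2^D$. ∎

### A.3 A Lattice Lemma

The next lemma turns (F6) into a bound in every direction. Related covariance formulations appear in [17].

**Lemma 11.** *Let $L$ be a full-rank lattice in a Euclidean space $W$. Suppose that $L$ and all its quotients have determinant at most $1$. Then there is a random vector $\theta\in W$, uniform modulo $L$, with $\mathbb E\,\theta\theta^\top\preceq CI$.*

*Proof.* Let $Q$ be positive definite, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_q^2$. Apply (F5) to $Q^{1/2}L$. List the scale factors as $s_1\ge\dots\ge s_q$, repeating each according to the rank of its quotient. The product of the Voronoi cells of the successive quotients is a fundamental domain. By (F6), its points have squared norm at most $C\sum_is_i^2$.

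A rank-$k$ quotient of $Q^{1/2}L$ is the image of a quotient of $L$ under a compression of $Q^{1/2}$. Its determinant is therefore at most $\sigma_1\cdots\sigma_k$. Hence

$$\sum_{i\le k}\log s_i\le\sum_{i\le k}\log\sigma_i$$

whenever $k$ is the corank of a member of the filtration. Between consecutive such values, the left side is linear in $k$ and the right side is concave. So the inequality holds for every $k$. Weak majorization now gives $\sum s_i^2\le\sum\sigma_i^2$. Pulling the fundamental domain back by $Q^{-1/2}$, we obtain $\theta$ uniform modulo $L$ with

$$\mathbb E\,\theta^\top Q\theta\le C\operatorname{tr}Q. \tag{6}$$

The second-moment matrices of bounded random vectors that are uniform modulo $L$ form a convex set. Suppose it misses the open convex set $\{\Sigma:\Sigma\prec2CI\}$. Separation gives a nonzero $Q\succeq0$ with $\mathbb E\,\theta^\top Q\theta\ge2C\operatorname{tr}Q$ for all such $\theta$. This contradicts (6) for $Q+\eta I$ with small $\eta>0$. ∎

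### A.4 Replacing the Group

Let $\Lambda$ be Hermitian on $V$, with $\|\Lambda^{-1}\|\le1/\epsilon$ and $\operatorname{tr}\Lambda^2\le1$. Let $\Gamma\le U(V)$ be finite and commute with $\Lambda$. Fix a primitive decomposition refining the eigenspaces of $\Lambda$. Then $\mathbb T$ also commutes with $\Lambda$.

**Proposition 12.** *There are a finite group $\Gamma'$, a compact group $\widehat\Gamma\le\mathbb T\Gamma$ containing $\Gamma$ and $\Gamma'$, and random elements $t,t'\in\mathbb T$ with the following properties.*

*(a) $\mathbb T\Gamma'=\mathbb T\Gamma$ and $|\Gamma'\cap\mathbb T|\le2^{O(1/\epsilon^2)}$.*

*(b) If $g\in\Gamma$ and $\gamma\in\Gamma'$ are uniform and independent of $t$ and $t'$, then each of $tg$, $gt$, $t'\gamma$ and $\gamma t'$ is Haar distributed on $\widehat\Gamma$.*

*(c) $\|\mathbb Et'-I\|\le1/2$, and for every $u\in V$,*

$$\mathbb E\|(t-I)\Lambda u\|^2+\mathbb E\|(t'-I)\Lambda u\|^2\le C\epsilon^2\|u\|^2. \tag{7}$$

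*Proof.* Let $m_i=\dim V_i$, let $\lambda_i$ be the eigenvalue on $V_i$, and put $w_i=4m_i\lceil|\lambda_i|/\epsilon\rceil$. Since $\log w_i=O(m_i\lambda_i^2/\epsilon^2)$, we have $\prod_iw_i\le2^{O(1/\epsilon^2)}$.

For $\theta\in\mathbb R^r$, let $\tau(\theta)\in\mathbb T$ act on $V_i$ by $\exp(2\pi\mathrm i\theta_i/w_i)$. The kernel of $\tau$ is $L_w=\bigoplus_iw_i\mathbb Z$. Conjugation by $\Gamma$ permutes the coordinates of $\theta$ and preserves the lattice $L=\tau^{-1}(\Gamma\cap\mathbb T)$.

**The dense directions.** Among the sublattices of $L$ of minimum determinant, let $L_0$ have maximum rank. Minimizers are primitive, and by (F5) the sum of two minimizers is a minimizer. So $L_0$ is unique, and hence $\Gamma$-invariant. Let $W$ be its span, which is a rational subspace. Let $\pi$ and $\pi^\perp$ be the projections onto $W$ and $W^\perp$. By minimality, $L_0$ satisfies the hypothesis of Lemma 11, and

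$$\det\pi^\perp L_w\ge\det\pi^\perp L\ge1. \tag{8}$$

Put $\widehat\Gamma=\tau(W)\Gamma$.

**The new group.** Fix an orthonormal basis of each $V_i$. Let $U_0\le\mathbb T\Gamma$ consist of the elements whose nonzero blocks all have determinant $1$. Then $\mathbb TU_0=\mathbb T\Gamma$. Since $m_i$ divides $w_i$, we also have $U_0\cap\mathbb T\subseteq\tau(\mathbb Z^r)$. The subgroup $\mathbb S=\tau(\mathbb Z^r+W^\perp)$ is normal in $\mathbb T\Gamma$. Define

$$\Gamma'=\widehat\Gamma\cap\mathbb SU_0.$$

Because $\mathbb T=\tau(W)\mathbb S$, we have $\widehat\Gamma=\tau(W)\Gamma'$, and so $\mathbb T\Gamma'=\mathbb T\Gamma$. Moreover,

$$\Gamma'\cap\mathbb T=\tau(L+W)\cap\tau(\mathbb Z^r+W^\perp)=\tau(\pi^\perp L\oplus\pi\mathbb Z^r).$$

The lattice $\pi\mathbb Z^r$ is dual to $\mathbb Z^r\cap W$. By (8),

$$\frac1{\det\pi\mathbb Z^r}=\det(\mathbb Z^r\cap W)\le\det(L_w\cap W)=\frac{\det L_w}{\det\pi^\perp L_w}\le\det L_w.$$

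Therefore

$$|\Gamma'\cap\mathbb T|=\frac{\det L_w}{\det\pi^\perp L\,\det\pi\mathbb Z^r}\le\prod_iw_i^2.$$

This proves (a), and shows that $\Gamma'$ is finite.

**The random elements.** Let $t=\tau(\theta)$, where $\theta$ is given by Lemma 11 for $L_0$. Let $t'=\tau(\theta')$, where $\theta'$ is the projection onto $W$ of a uniform point of $[-\frac12,\frac12]^r$. Then $t$ is uniform on $\tau(W)$ modulo $\tau(L_0)\le\Gamma$. Likewise, $t'$ is uniform on $\tau(W)$ modulo $\tau(\pi\mathbb Z^r)\le\Gamma'$. This gives (b).

Finally, $\mathbb E\theta_i^2\le C$ and $\mathbb E\theta_i'^2\le1/12$. Part (c) follows from $|e^{\mathrm is}-1|\le|s|$ and $w_i\ge4|\lambda_i|/\epsilon\ge4$. ∎

## B Proofs of the Main Results

We prove the bounds with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ gives the stated forms.

### B.1 From Unitary Groups to Coarsenings

For a random vector $E$, define the norm

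$$\|E\|_w=\sup_{\|u\|=1}\big(\mathbb E|\langle E,u\rangle|^2\big)^{1/2}.$$

For a uniform node $x$ and an operator $R$, we have $\|R\mathbf e_x\|_w=\|R\|$.

A *spectral model* is a subspace $V\subseteq\mathbb C^N$, with orthogonal projection $P$, and a Hermitian operator $\Lambda$ on $V$. Writing $F(x)=\Lambda P\mathbf e_x$, we require

$$\|\Lambda^{-1}\|\le1/\epsilon,\qquad\|T-\Lambda P\|\le2\epsilon,\qquad\|F(x)\|\le1\ \text{ for all }x.$$

It follows that $\operatorname{tr}\Lambda^2=\mathbb E\|F(x)\|^2\le1$ and $\dim V\le\epsilon^{-2}$. In this subsection, we fix a spectral model and a finite group $\Gamma'\le U(V)$ commuting with $\Lambda$.

**Lemma 13 (Quantization).** *Suppose $H\le\Gamma'$ permutes a Parseval frame of $D\le2\epsilon^{-2}$ vectors. Let $Y\in V$ have a $\Gamma'$-invariant law, with $\|Y\|\le1$. Then there are a $\Gamma'$-set $\Omega$, an equivariant map $Z:\Omega\to V$, and a random $\omega\in\Omega$ with invariant law such that*

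$$|\Omega|\le[\Gamma':H]\,2^{O(1/\epsilon^2)},\qquad\|Z\|\le3,\qquad\|Z(\omega)-Y\|_w\le\epsilon.$$

*Proof.* The frame coefficients define an isometry $J:V\to\mathbb C^D$, under which $H$ acts by permuting coordinates. The set

$$\mathcal Z=\{z\in\epsilon\mathbb Z[\mathrm i]^D:\|z\|\le3\}$$

is $H$-invariant. Its size is at most $e^{9/\epsilon^2}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^{2D}=2^{O(1/\epsilon^2)}$. Let $\Omega$ be the quotient of $\Gamma'\times\mathcal Z$ by $(\gamma h,z)\sim(\gamma,hz)$ for $h\in H$. Put $Z[\gamma,z]=\gamma J^*z$.

Choose $\gamma$ uniformly and independently of $Y$. Round each real coordinate of $J\gamma^{-1}Y$ to an adjacent multiple of $\epsilon$, independently and without bias. The result $z$ has norm at most $1+\epsilon\sqrt{2D}\le3$. Put $\omega=[\gamma,z]$.

By invariance, $\gamma^{-1}Y$ is independent of $\gamma$. So $z$ is independent of $\gamma$, and the law of $\omega$ is invariant. Given $(Y,\gamma)$, the rounding errors are independent and centered, with variance at most $\epsilon^2$ in each complex coordinate. This gives the last bound. ∎

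**Lemma 14 (Realization).** *Let $\Omega$ be a finite $\Gamma'$-set, and let $Z:\Omega\to V$ be equivariant with $\|Z\|\le3$. Suppose a uniform node $x$ is coupled with $\omega\in\Omega$ of invariant law, and $\|Z(\omega)-F(x)\|_w=O(\epsilon)$.*

*(a) There is a symmetric invariant function $a:\Omega^2\to[0,1]$ such that the kernel $A(x,x')-a(\omega,\omega')$ has operator norm $O(\epsilon)$ on $L^2$ of the coupling.*

*(b) If $N\ge|\Omega|\epsilon^{-4}$, there is a coarsening with at most $|\Omega|+1$ clusters on which $\Gamma'$ acts by automorphisms. It satisfies $\|T-T'\|=O(\epsilon)$ and $\langle T,T'\rangle_F=\|T'\|_F^2$. Whenever $h$ lifts $\gamma\in\Gamma'$,*

$$\|Th-\gamma\Lambda P\|=O(\epsilon). \tag{9}$$

*Proof.* (a) Extend $T$ and $P$ by zero to $L^2$ of the coupling, and define $Ru=\mathbb E[u\,Z(\omega)]$. Since $\Lambda Pu=\mathbb E[u\,F(x)]$, the operator $E=R-\Lambda P$ has norm $O(\epsilon)$. Hence

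$$S:=R^*\Lambda^{-1}R=\Lambda P+E+E^*+E^*\Lambda^{-1}E$$

satisfies $\|S-T\|=O(\epsilon)$. The kernel of $S$ is $\langle\Lambda^{-1}Z(\omega'),Z(\omega)\rangle$, which is an invariant function on $\Omega^2$.

Obtain $a$ by taking the conditional expectation of $A(x,x')$ given $(\omega,\omega')$, and then averaging over $\Gamma'$. This operation is an orthogonal projection for the Frobenius inner product. It preserves the range $[0,1]$, contracts the operator norm, and fixes $S$. So the operator with kernel $a$ is within $O(\epsilon)$ of $S$, and hence of $T$.

(b) For each node $x$, independently draw a label $\omega_x$ from the conditional law of $\omega$. Put $E_x=Z(\omega_x)-F(x)$ and $\Sigma=\frac1N\sum_xE_xE_x^*$. Let $n_\omega$ be the number of nodes labeled $\omega$, and let $p_\omega$ be the probability of $\omega$. Since $\|E_x\|\le4$, variance bounds give

$$\mathbb E\|\Sigma\|\le\|\mathbb E\Sigma\|+\frac{16}{\sqrt N}=O(\epsilon^2),\qquad\mathbb E\sum_\omega|n_\omega-Np_\omega|\le\sqrt{N|\Omega|}\le\epsilon^2N.$$

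Fix an outcome in which both quantities are at most three times these bounds.

Add a fixed label $*$ with $Z(*)=0$. By relabeling $O(\epsilon^2N)$ nodes, we can give each $\omega$ exactly $\lfloor Np_\omega\rfloor$ nodes and assign the rest to $*$. Call the new assignment $c$, and discard empty labels. The cluster sizes are now invariant. Each relabeling changes $\Sigma$ by $O(1/N)$, so $\|Z(c(x))-F(x)\|_w=O(\epsilon)$.

Apply (a) with $\omega=c(x)$. If $h$ lifts $\gamma$, then $Rh=\gamma R$. This gives (9). ∎

### B.2 Proofs of Coarsening with Exact Symmetry

*Proof of Theorem 1.* Let $V$ be spanned by the eigenvectors of $T$ with $|\lambda|\ge\epsilon$, and let $\Lambda=T|_V$. This is a spectral model, and $F(gx)=gF(x)$ for $g\in\mathcal G$. Apply Proposition 12 to the image $\Gamma$ of $\mathcal G$ in $U(V)$.

Take a uniform node $x$ independent of $t$, and put $Y=tF(x)$. The law of $F(x)$ is $\Gamma$-invariant. By Proposition 12(b), the law of $Y$ is invariant under $\widehat\Gamma$, and hence under $\Gamma'$. Since $t$ is normal and commutes with $\Lambda$, (7) gives

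$$\|Y-F(x)\|_w^2=\sup_{\|u\|=1}\mathbb E\|\Lambda(t-I)^*u\|^2=O(\epsilon^2). \tag{10}$$

Since $\mathbb T\Gamma'=\mathbb T\Gamma$, the chosen decomposition is also primitive for $\Gamma'$. Proposition 10 provides $H\le\Gamma'$ of index $2^{O(1/\epsilon^2)}$. Lemma 13 then gives a set $\Omega$ of size $2^{O(1/\epsilon^2)}$ satisfying the hypotheses of Lemma 14.

If $N<|\Omega|\epsilon^{-4}$, take singleton clusters, $G'=G$ and $\mathcal K=\mathcal G$. Otherwise apply Lemma 14(b), and let $\mathcal K$ consist of all lifts of elements of $\Gamma'$. This proves (a).

For unitaries commuting with $\Lambda$, define the bi-invariant metric $d_\Lambda(g,\gamma)=\|(g-\gamma)\Lambda^2\|_F$. Suppose $g\in\mathcal G$ and $h$ lifts $\gamma$. By (9) and $\|T\|_F\le1$,

$$\|T(g-h)-(g-\gamma)\Lambda P\|=O(\epsilon),\qquad d_G(g,h)\le d_\Lambda(g,\gamma)+O(\epsilon). \tag{11}$$

By Proposition 12(b), we can couple $(g,t)$ with $(\gamma,t')$ so that $gt=\gamma t'$, where $g\in\mathcal G$ and $\gamma\in\Gamma'$ are uniform. Then $g-\gamma=g(I-t)-\gamma(I-t')$ on $V$. By (7),

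$$\mathbb E\|(g-\gamma)\Lambda u\|^2=O(\epsilon^2)\|u\|^2,\qquad\mathbb E\,d_\Lambda(g,\gamma)^2=O(\epsilon^2)\operatorname{tr}\Lambda^2=O(\epsilon^2).$$

Let $h$ be a uniform lift of $\gamma$. It is uniform on $\mathcal K$, and (11) proves (c).

By Markov's inequality, more than half of the elements of $\Gamma$ are within $d_\Lambda$-distance $O(\epsilon)$ of $\Gamma'$. Every element of $\Gamma$ is a product of two such elements. By bi-invariance, all of $\Gamma$ is within $O(\epsilon)$ of $\Gamma'$. The same argument applies with the groups exchanged. Now (11) proves (b). ∎

*Proof of Theorem 2.* If $k$ exceeds the size bound in Theorem 1, that theorem suffices. It is therefore enough to construct a graph with at most $k$ orbits, each of size $2^{O(1/\epsilon^2)}$. Keep the preceding notation, with $\mathcal G=\mathcal A_G$.

**Passing to orbits of $\Gamma'$.** Choose a representative $x_O$ of each orbit $O$, and sample $O$ with probability $|O|/N$. Independently of $O$, couple $(g,t)$ with $(\gamma,t')$ so that $tg=t'\gamma$. Each of these two pairs has independent entries. Put

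$$x=gx_O,\qquad Y'=\gamma F(x_O),\qquad Y=tF(x)=t'Y'.$$

Then $\|\Lambda^{-1}Y\|_w=\|tP\mathbf e_x\|_w\le1$. Since $t'$ is independent of $Y'$, Jensen's inequality gives $\|(\mathbb Et')\Lambda^{-1}Y'\|_w\le1$. So $\|\Lambda^{-1}Y'\|_w\le2$ by Proposition 12(c). For a unit vector $u$, it follows that

$$\mathbb E|\langle Y-Y',u\rangle|^2=\mathbb E|\langle\Lambda^{-1}Y',\Lambda(t'-I)^*u\rangle|^2\le4\,\mathbb E\|\Lambda(t'-I)^*u\|^2=O(\epsilon^2).$$

Together with (10), this gives $\|Y'-F(x)\|_w=O(\epsilon)$.

**Rounding one orbit.** Fix $v=F(x_O)$, and let $V'$ be the span of $\Gamma'v$. This is a quotient of the regular representation. Its isotypic components therefore have the form $\mathbb C^{a_j}\otimes\mathbb C^{b_j}$, where the multiplicity $b_j$ is at most the dimension $a_j$. Regard the components $u_j$ of a vector $u\in V'$ as $a_j\times b_j$ matrices. For uniform $\gamma$, Schur orthogonality gives

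$$\|\gamma u\|_w=\max_j\|u_j\|_{\mathrm{op}}/\sqrt{a_j}. \tag{12}$$

By the last assertion of Proposition 10, every abelian subgroup of $\Gamma'$ has order $2^{O(1/\epsilon^2)}$. Apply that proposition again, to a primitive decomposition refining these isotypic components and $V'^\perp$. We obtain a subgroup $H$ of index $2^{O(1/\epsilon^2)}$ that permutes a frame adapted to the components.

Round $Jv$ randomly to $z\in\mathcal Z$ as in Lemma 13, and put $u=J^*z-v$. Zero coordinates remain zero, so $u\in V'$. The components $u_j$ are independent. By Hoeffding's inequality, every unit linear functional of $u_j$ is subgaussian with parameter $O(\epsilon)$. Take a union bound over $\frac14$-nets of the unit spheres of $\mathbb C^{a_j}$ and $\mathbb C^{b_j}$, of sizes at most $9^{2a_j}$ and $9^{2b_j}$. It shows that $\|u_j\|_{\mathrm{op}}=O(\epsilon\sqrt{a_j})$ with positive probability.

Choose such an outcome in every component, and put $Z_O=J^*z$. Then $\|\gamma(Z_O-v)\|_w=O(\epsilon)$ by (12). Also $|\Gamma'Z_O|\le[\Gamma':H]\,|\mathcal Z|=2^{O(1/\epsilon^2)}$.

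Let $\Omega$ be the disjoint union of the orbits $\Gamma'Z_O$, and let $\omega=\gamma Z_O$ in the orbit indexed by $O$. Lemma 14(a) completes the proof. ∎

*Proof of Proposition 3.* Each coordinate function $x_i$ is an eigenfunction of $T$ with eigenvalue $-\lambda$, where

$$\lambda=2^{-n}\binom{n-1}{(n-1)/2}\ge\frac1{3\sqrt n}.$$

Consider any coupling of $x$ with a node $\omega$ of a graph with weights $a$ on at most $e^{n/4}$ nodes. Put $m_i=\mathbb E[x_i\mid\omega]$. By Pinsker's inequality and independence of the coordinates,

$$\tfrac12\sum_i\mathbb Em_i^2\le\sum_iI(x_i;\omega)\le I(x;\omega)\le n/4.$$

Choose $i$ with $\mathbb Em_i^2\le1/2$. The function $x_i-m_i$ is orthogonal to all functions of $\omega$. For an independent copy $(x',\omega')$, we get

$$\big|\mathbb E\big[(A(x,x')-a(\omega,\omega'))(x_i-m_i)x_i'\big]\big|=\lambda(1-\mathbb Em_i^2)\ge\lambda/2.$$

Since $|x_i-m_i|\le2$, the left side is at most eight times the cut norm. ∎

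*Proof of Corollary 4.* Let $T_s$ be the part of $T$ with eigenvalues of modulus at least $s$. Put $\beta=\epsilon^2/100$ and $s_0=1$, and define

$$M_j=\big\lceil2^{C/(\beta s_j)^2}\big\rceil,\qquad s_{j+1}=\min\{s_j,\ \omega(M_j),\ \beta/\sqrt{M_j}\}.$$

For some $j\le1/\beta$, the numbers $s=s_j$ and $s'=s_{j+1}$ satisfy $\|T_{s'}\|_F^2-\|T_s\|_F^2\le\beta$. Apply Theorem 1 with accuracy $\beta s$.

The trace norm of $T_s$ is at most $1/s$, so $\langle T_s,T'\rangle_F\ge\|T_s\|_F^2-\beta$. By construction, $\|T'\|_F^2=\langle T,T'\rangle_F$ and $T'$ has rank at most $M_j$. Hence $\|T'\|_F\le\|T_{s'}\|_F+s'\sqrt{M_j}$, which gives $\|T'\|_F^2\le\|T_s\|_F^2+4\beta$.

Therefore $\|T_s-T'\|_F^2\le6\beta$, and $\|T_{s'}-T'\|_F\le\epsilon$. Take $E=N(T_{s'}-T')$ and $R=N(T-T_{s'})$. ∎

### B.3 Proofs of Coarsening with Approximate Symmetries

*Proof of Corollary 5.* Apply Theorem 1 to $\bar A=\mathbb E_{g\in\mathcal G}\,gAg^{-1}$, and write $\bar T=\bar A/N$. We have $\|A-\bar A\|_\square\le\delta$. By (2), $\|T-\bar T\|\le2\sqrt\delta$, and so $\|T^2-\bar T^2\|_F\le4\sqrt\delta$. Since $\|g-h\|\le2$, passing from $\bar T$ to $T$ changes each distance by at most $8\sqrt\delta$. It changes $\|\bar T(g-h)u\|$ by at most $4\sqrt\delta\|u\|$. ∎

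*Proof of Theorem 6.* Let $\delta$ be the defect of $g$. By (2), $\|gT-Tg\|\le2\sqrt\delta$.

At most $\epsilon^{-2}$ eigenvalues of $T$ have modulus at least $\epsilon$. For $1\le j\le\lceil1/\epsilon\rceil$, we can therefore choose $s_j\in(j\epsilon,(j+1)\epsilon)$ with $\pm s_j$ at distance at least $\epsilon^3/4$ from the spectrum. Let $V$ be the sum of the spectral subspaces for the bands $\pm(s_j,s_{j+1})$. Let $\Lambda$ act on each of them by $\pm s_j$. This is a spectral model.

Write the projection $P_b$ onto a band as a contour integral, and use

$$[g,(z-T)^{-1}]=(z-T)^{-1}[g,T](z-T)^{-1}.$$

This gives $\|[g,P_b]\|\le\epsilon^{-O(1)}\sqrt\delta$. Replace $P_bgP_b$ on each band by its unitary polar factor. We obtain a unitary $U_0$ on $V$ that commutes with $\Lambda$. By telescoping,

$$\|Pg^m-U_0^mP\|\le m\,\epsilon^{-O(1)}\sqrt\delta\qquad(m\ge0). \tag{13}$$

Diagonalize $U_0$ and $\Lambda$ together, with eigenvalues $e^{2\pi\mathrm i\alpha_i}$ and $\lambda_i$. Put $w_i=\lceil|\lambda_i|/\epsilon\rceil$. By the pigeonhole principle, there are integers $p_i$ and $1\le q\le\prod_iw_i=2^{O(1/\epsilon^2)}$ with $|q\alpha_i-p_i|\le1/w_i$.

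Let $U$ have the same eigenvectors and the eigenvalues $e^{2\pi\mathrm ip_i/q}$. Then $U^q=I$, and $\|(U^m-U_0^m)\Lambda\|\le2\pi\epsilon$ for $0\le m\le q$. If the constant in the hypothesis on $\delta$ is large enough, (13) gives

$$\|\Lambda Pg^m-U^m\Lambda P\|=O(\epsilon)\qquad(0\le m\le q). \tag{14}$$

Choose a node $y$ and an integer $m\in\{0,\dots,q-1\}$ uniformly and independently. Put $x=g^my$ and $Y=U^mF(y)$. Then $x$ is uniform, the law of $Y$ is invariant under $\Gamma'=\langle U\rangle$, and $\|Y-F(x)\|_w=O(\epsilon)$ by (14). Apply Lemma 13 with $H=\{I\}$ and an orthonormal basis.

If $N\ge|\Omega|\epsilon^{-4}$, apply Lemma 14(b) and let $h$ lift $U$. Equations (9) and (14) give $\|T(g-h)\|=O(\epsilon)$.

Otherwise $N\le2^{O(1/\epsilon^2)}$. Every entry of $gAg^{-1}-A$ has modulus at most $N^2\delta$, and every orbit of $g$ on pairs has length at most $N^2$. Averaging $A$ over $\langle g\rangle$ therefore changes each entry by at most $N^4\delta\le\epsilon$. Take this average with singleton clusters, and let $h=g$. ∎

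*Proof of Corollary 7.* Conjugation by a permutation is an isometry for $\|\cdot\|_\mu$. Hence

$$\|g^{-1}fg-h^{-1}fh\|_\mu\le L\,d_G(gh^{-1},1)=L\,d_G(g,h).$$

Averaging over the coupling gives the first bound. The two risk gaps differ by $\|f^*-\mathcal Q_{\mathcal K}f\|_\mu^2-\|f^*-\mathcal Q_{\mathcal G}f\|_\mu^2$. Factor this difference of squares, and use that both projections are contractions. ∎

*Proof of Corollary 8.* By Theorem 6, with $\epsilon=O((\log(1/\delta))^{-1/2})$, we can write $g=\ell h$. Here $h$ is a symmetry of a coarsening with error at most $\epsilon$, and $d_G(\ell,1)\le\epsilon$.

Put $m=\lceil\epsilon^{-1/3}\rceil$. Cut each cycle of $\ell$ into as few arcs as possible, each of at most $m$ consecutive nodes. Let $\ell_1$ rotate each arc by one step. Then $\ell_2=\ell\ell_1^{-1}$ moves only the first nodes of arcs in cycles longer than $m$. There are at most $2N/m$ such nodes. Merging them into one cluster gives a coarsening with symmetry $\ell_2$ and error at most $4/m$.

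Let $\Pi$ average over the arcs. By Cauchy–Schwarz, the squared $\rho$-diameter of an arc is at most $m\sum_y\rho(y,\ell y)^2$, summed over its nodes. Hence $\|T^2(I-\Pi)\|_F\le m\epsilon$, and $\|T(I-\Pi)\|^2\le m\epsilon$. The coarsening $T'=\Pi T\Pi$ thus has symmetry $\ell_1$ and error at most $2\sqrt{m\epsilon}$.

So $g=\ell_2\ell_1h$ is a product of symmetries of three coarsenings, each with error at most $4\epsilon^{1/3}$. Conjugation by each factor fixes the corresponding projection of $f$, and so moves $f$ by at most $2\kappa(4\epsilon^{1/3})$. This proves the first assertion.

Conversely, if a coarsening has error at most $\eta$, every element of $\mathcal G_{G\to G'}$ has defect at most $2\eta$. Averaging over this group gives the second assertion. ∎
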